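# The cost of even sampling in accumulator models of multi-alternative decision making

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker with many options and little time can shortlist a few, examine them equally, and disregard the rest. In the accumulator model of the breadth-depth dilemma, numerical evidence has suggested that this policy is optimal. Here we ask how much it can cost. We show that it is never optimal. For every prior with a finite sixth moment and at every capacity, an optimal agent samples infinitely many options and gives the $n$-th a time of order $4^{-n}$. Nevertheless, the best even allocation always secures half of the optimal gain. More generally, the optimal gain with time $T$ is at most $1+T/T'$ times the best even gain with time $T'$. This constant is exact for every ratio $T/T'$, and it is approached by arbitrarily small perturbations of Gaussian, uniform and bimodal priors. Finally, when options are simply good or bad, the optimal allocation at large capacity is a linear ramp, and an agent restricted to $k$ different sampling times needs $1+1/k$ times as long to match it.

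## 1 Introduction

A committee that interviews candidates usually draws up a shortlist and gives everyone on it the same slot. It thereby settles two matters: how many options to examine, and how to divide the time among them. The first is the breadth-depth dilemma [1, 2]. The second is easily overlooked, because equal treatment seems natural for options that are indistinguishable in advance, and people do tend towards it [3].

Ramírez-Ruiz and Moreno-Bote [1] studied the dilemma with options modelled as accumulators of noisy evidence. They characterized the best number of evenly sampled options, which is five at small capacity. From a numerical search with a Gaussian prior, they also concluded that uneven allocations do no better. Frazier and Powell [4] had shown that ignoring some of many identical options can beat sampling them all equally. With discrete samples, slightly uneven optima have been found numerically [2]. For Gaussian variables under a total variance budget, the optimum can be approximated in polynomial time [5]. None of these results says how much an agent risks by committing to even sampling.

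Here we answer this question for the model of [1]. The loss is always positive, because an optimal agent never ignores all but finitely many options. The loss is at most one half of the gain, and it can come arbitrarily close to one half. For good-or-bad options we also determine the shape of the optimal allocation, and the exact price of using only a few different sampling times.

## 2 Results

### Multi-accumulator model

There is an unlimited supply of options. Their drifts $\mu_i$ are drawn independently from a known prior with mean $\mu_0$ and variance $0<\sigma_0^2<\infty$. The agent fixes times $t_1\ge t_2\ge\dots\ge0$ with $\sum_i t_i\le T$ and observes
$$x_i=\mu_it_i+\sigma B_i(t_i),$$
where the $B_i$ are independent Brownian motions. Its capacity is $C=\sigma_0^2T/\sigma^2$. It then chooses the option with the highest posterior mean $\hat\mu_i$, or an unsampled *default* option worth $\mu_0$. The gain over a blind choice is
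$$G(\mathbf t)=\mathbb E\,\max\Big(0,\ \sup_i(\hat\mu_i-\mu_0)\Big).$$

We write $G_{\rm opt}(T)$ for the supremum of $G$ over all allocations. We write $G_{\rm even}(T)$ for its supremum over the even allocations, which give $T/M$ to each of $M$ options for some $M$.

The default is one of the variants considered in [1], and it is needed for a fair comparison. An uneven agent can always create a default by giving a vanishing time to one more option. Without it, even sampling would lose for this trivial reason.

### No option is ignored

With positive probability, every shortlisted option looks worse than the default. In that event, a glance of duration $\varepsilon$ at a new option is worth an amount of order $\sqrt\varepsilon$. Taking that time from the shortlist costs only order $\varepsilon$. The argument applies again after each glance is added, and the resulting cascade has a universal rate.

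**Result 1.** *For every prior and every $T>0$, any allocation that samples finitely many options can be strictly improved. If the prior has a finite sixth moment, an optimal allocation exists, and for each optimal allocation there are constants $0<\kappa<K<\infty$ such that*
$$\kappa\,4^{-n}\le t_n\le K\,4^{-n}\qquad\text{for all }n\ge1. \tag{1}$$

The proof is in Secs. 4.1–4.3. The base 4 depends on neither the prior nor the capacity. Roughly, a briefly sampled option falls below the default half of the time, so the $n$-th option matters with probability of order $2^{-n}$. Its marginal value is then of order $2^{-n}/\sqrt{t_n}$, and an optimal agent equalizes marginal values.

### Even sampling keeps at least half of the gain

**Result 2.** *For every prior and all $T,T'>0$,*
$$G_{\rm opt}(T)\le\Big(1+\frac T{T'}\Big)\,G_{\rm even}(T'). \tag{2}$$
*In particular, $G_{\rm even}(T)\ge\frac12G_{\rm opt}(T)$.*

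The proof is in Sec. 4.4. The bound also holds against an agent that chooses the duration of each new accumulator after seeing the earlier ones, provided that its expected total time is at most $T$.

### Rare jackpots make the bound exact

The two terms in Eq. (2) correspond to two uses of time. A small part of the budget, spent in depth, almost exhausts what ordinary options can offer. The rest can screen very many options for a rare jackpot, with a return proportional to the time invested. An even allocation is either too narrow for the second use or too shallow for the first.

**Result 3.** *Take any prior with finite moments of all orders, and any $\rho,\eta>0$. There are $T'>0$, $V>1$ and $0<\delta<\eta/V^2$ with the following property. If each drift is replaced by $\mu_0+V$ with probability $\delta$, then*
$$G_{\rm opt}(\rho T')>(1+\rho-\eta)\,G_{\rm even}(T'),$$
*and this gain is reached with two different sampling times.*

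The proof is in Sec. 4.5. The perturbation barely changes the mean or the variance, and it can be applied to each of the three priors studied in [1]. The case $\rho=1$ shows that the constant $\frac12$ cannot be improved. Small values of $\rho$ show that no fixed multiple of the time lets an even agent catch up under all priors.

### Good-or-bad options call for a linear ramp

Uneven sampling also matters in environments with no rare events. Let each drift be $0$ (bad) with probability $q\in(0,1)$ and $\Delta>0$ (good) otherwise. Maximizing the gain now means minimizing the probability of choosing a bad option. Let $P_k(T)$ be the infimum of this probability over allocations with at most $k$ different positive times. Thus $k=1$ is even sampling, and $k=\infty$ is unrestricted. Put $L=\log(1/q)$ and $D=\Delta^2T/\sigma^2$.

**Result 4.** *For each fixed $k\in\{1,2,\dots,\infty\}$, as $T\to\infty$,*
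$$-\log P_k(T)\sim\sqrt{\frac{LD}{1+1/k}}. \tag{3}$$
*Every family of allocations attaining the unrestricted exponent satisfies*
$$\sum_i\Big|\,t_i-\frac{2\sigma^2L}{\Delta^2}\Big(\sqrt{D/L}-i\Big)^+\Big|=o(T). \tag{4}$$

The proof is in Sec. 4.6. Option $i$ is needed only if the earlier ones are all bad, which has probability $q^{i-1}$, so it can be tested less carefully than they are. An even agent needs asymptotically twice the time to reach the optimal error. The tail of Result 1 is still present, within the $o(T)$ term.

## 3 Discussion

We have found that even sampling is always suboptimal, that it never loses more than half of the gain, and that the remaining half can really be lost. Result 1 contradicts the exact optimality claimed in [1], even for the Gaussian prior. It is compatible with the simulations reported there, whose algorithm permanently removes options with small times. It also preserves the practical message that a handful of options can receive nearly all the time. Results 3 and 4 describe departures that affect almost the whole budget.

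The closest precedent for Result 2 is due to Hamza, Jagers, Sudbury and Tokarev [6]. They proved that the expected maximum of $n$ independent nonnegative variables is at most $2-1/n$ times the best expected maximum of $n$ copies of one of them. Their extremal example combines a sure value with lotteries, and Result 3 realizes that idea within a single prior.

Their variables all have the same cost, however, and the factor two fails for general unequal costs. With a unit budget, consider a sure value $1$ of negligible cost, a rare lottery of mean $1$ and cost $0.51$, and a rare lottery of mean $\frac12$ and cost $0.34$. Copies of one type yield at most $1$, whereas one of each yields nearly $2.5$. Constant-factor methods for general costs are developed in [7]. Our exact constant depends on a property of Gaussian evidence that absorbs the rounding of the number of options.

Two other ingredients are known. The threshold bound at the start of Sec. 4.4 is standard in prophet inequalities [8], and the square-root value of a small sample at a point of indifference is familiar from the economics of information [9]. Finding a good option in an infinite supply has been studied mainly for adaptive agents [10, 11]. We know of no earlier version of the laws (1), (3) and (4).

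Some questions remain open. We have not determined the first terms of the optimal allocation for a general prior, nor treated agents that stop an accumulator in response to its own evidence. If the default is forbidden, one extra sampled option can replace it, so Eq. (2) holds with $2T/T'$ in place of $T/T'$. The worst-case ratio at equal times then lies between 2 and 3, and we have not found its exact value.

## 4 Methods

In Secs. 4.1–4.5 we rescale time and shift the drifts so that $\sigma=1$ and $\mu_0=0$. The standard normal density and distribution function are $\phi$ and $\Phi$. The letters $\kappa$ and $K$ denote positive constants that may change from line to line.

### 4.1 Value of a single accumulator

An option sampled for time $t>0$ yields $z=x/\sqrt t=\sqrt t\,\mu+Z$, with $Z$ standard normal. Its posterior is the prior reweighted by $e^{z\sqrt t\mu-t\mu^2/2}$. Write $X_t=\psi_t(z)$ for the posterior mean, $v_t(z)$ for the posterior variance, and $F_t$ for the distribution function of $X_t$.

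Differentiation gives $\psi_t'=\sqrt t\,v_t>0$. The range of $\psi_t$ is the interior $I$ of the convex hull of the support of the prior. Since $0\in I$, we have $F_t(0)>0$.

For $y\ge0$, monotonicity of $\psi_t$ gives
$$h(t,y):=\mathbb E(X_t-y)^+=\sup_{a\in\mathbb R}\ \mathbb E\big[(\mu-y)\,\Phi(\sqrt t\mu-a)\big]. \tag{5}$$
If $y\notin I$, then $h=0$. Otherwise the supremum is attained where $\psi_t(a)=y$, that is, where $\mathbb E[(\mu-y)\phi(\sqrt t\mu-a)]=0$. At this $a$,
$$0<\frac{\partial h}{\partial\sqrt t}=\mathbb E\big[(\mu-y)^2\phi(\sqrt t\mu-a)\big]\le\mathbb E\big[\mu^2\phi(\sqrt t\mu-a)\big]\le\sigma_0^2. \tag{6}$$

Let $Y\ge0$ be the best posterior mean in an allocation, including the default. Adding an option with time $t$ increases the gain by
$$\mathbb E\,h(t,Y)=\int_0^\infty\mathbb P(Y\le y)\,\mathbb P(X_t>y)\,dy. \tag{7}$$
Hence $G$ is nondecreasing and $\sigma_0^2$-Lipschitz in each $\sqrt{t_i}$. Moving a time $\varepsilon\le t_1$ from option 1 to a new option therefore changes the gain by at least
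$$\mathbb E\,h(\varepsilon,Y)-\sigma_0^2\,\varepsilon/\sqrt{t_1}. \tag{8}$$

For a finite allocation, $\mathbb P(Y=0)=\prod_iF_{t_i}(0)>0$. By dominated convergence,
$$h(\varepsilon,0)\ge\mathbb E[\mu\,\Phi(\sqrt\varepsilon\mu)]=\big(\phi(0)\sigma_0^2+o(1)\big)\sqrt\varepsilon .$$
So (8) is positive for small $\varepsilon$. This proves the first claim of Result 1.

### 4.2 Posterior means at short sampling times

Assume $\mathbb E\mu^6<\infty$. We need three estimates.

First, the filtering equation [12] states that $X_t=\int_0^tv_s\,dW_s$, where $W$ is the innovation Brownian motion. Jensen's inequality gives $\mathbb Ev_s^3\le\mathbb E\mu^6$. The Burkholder–Davis–Gundy and Hölder inequalities then give, for all $t$,
$$\mathbb E|X_t|^3\le K\,\mathbb E\Big(\int_0^tv_s^2\,ds\Big)^{3/2}\le Kt^{3/2}. \tag{9}$$

Second, the reweighting factor is at most $e^{z^2/2}$ and tends to 1 as $t\to0$. Hence $v_t(z)\to\sigma_0^2$ uniformly for bounded $z$. Also $\psi_t(0)=O(t)$, because $|\mathbb E[\mu e^{-t\mu^2/2}]|\le t\,\mathbb E|\mu|^3/2$. Thus $\psi_t(z)/\sqrt t\to\sigma_0^2z$ locally uniformly, and
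$$F_t(u\sqrt t)\to\Phi(u/\sigma_0^2)\quad\text{uniformly in }u,\text{ as }t\to0. \tag{10}$$

Third, for all $t>0$ and $y\ge0$,
$$\big|F_t(y)-\tfrac12\big|\le K\big(\sqrt t+y/\sqrt t\big). \tag{11}$$
This is trivial unless $\sqrt t+y/\sqrt t$ is small. In that case $\psi_t'\ge\sqrt t\,\sigma_0^2/2$ on $[-1,1]$, so the root of $\psi_t(a)=y$ satisfies $|a|\le K(\sqrt t+y/\sqrt t)$. Since $F_t(y)=\mathbb E\,\Phi(a-\sqrt t\mu)$, Eq. (11) follows.

### 4.3 Tail of an optimal allocation

*Existence.* Ordered allocations form a compact set under coordinatewise convergence, and they satisfy $t_i\le T/i$. By Eq. (9), the options after the $n$-th add at most
$$\Big(K\sum_{i>n}t_i^{3/2}\Big)^{1/3}\le KT^{1/2}n^{-1/6} \tag{12}$$
to the gain. So $G$ is a uniform limit of continuous functions, and it attains its maximum.

Fix an optimal $\mathbf t$. By Sec. 4.1, every $t_n$ is positive. For $y\ge0$ put
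$$H(y)=\mathbb P(Y\le y)=\prod_iF_{t_i}(y).$$
By Eq. (9), $\sum_i(1-F_{t_i}(y))<\infty$ for $y>0$, and so $H(y)>0$. Constants below may depend on $\mathbf t$, but not on $n$.

*Adding an option does not help.* Apply (8) with $\varepsilon=y^2$ for small $y$. Optimality gives $H(y)\,h(y^2,y)\le Ky^2$. By Eq. (10), $h(y^2,y)\ge y\,\mathbb P(X_{y^2}>2y)\ge\kappa y$. Since $H\le1$, it follows that
$$H(y)\le Ky\qquad\text{for all }y>0. \tag{13}$$

*Removing an option does not help.* Remove option $n$ and give its time to option 1. Fix $y_*>0$ in $I$. The derivative (6) is continuous and positive on the compact set $[t_1,T]\times[0,y_*]$. The competitors of option 1 are all at most $y_*$ with probability at least $H(y_*)$. The extra time therefore gains at least $\kappa t_n$.

By Eq. (7), the removal loses $\int_0^\infty (H/F_{t_n})(1-F_{t_n})\,dy$. For large $n$, Eq. (10) gives $F_{t_n}\ge\frac13$ on $[0,\infty)$. Split the integral at $y_n=R\sqrt{t_n}$, and use Eqs. (9) and (13) above that point. Optimality gives
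$$\kappa t_n\le y_nH(y_n)+K\int_{y_n}^\infty y\,\frac{t_n^{3/2}}{y^3}\,dy=y_nH(y_n)+\frac{Kt_n}R,$$
with $\kappa$ and $K$ independent of $R$. Fix $R$ large enough to absorb the last term. Together with Eq. (13), this shows that for large $n$
$$\kappa\sqrt{t_n}\le H(y_n)\le H(2y_n)\le K\sqrt{t_n}. \tag{14}$$

*Few options have similar times.* By Eq. (14), the ratio
$$\frac{H(2y_n)}{H(y_n)}=\prod_i\frac{F_{t_i}(2y_n)}{F_{t_i}(y_n)}$$
is bounded. Every factor is at least 1. If $t_i\in[t_n/4,t_n]$, then $y_n/\sqrt{t_i}\in[R,2R]$, and by Eq. (10) the factor is at least $1+\kappa$ for large $n$. The number of such $i$ is therefore bounded by some integer $m$. Hence $t_{n+m}<t_n/4$ for large $n$, and
$$\sum_i\sqrt{t_i}+\sum_{i\le n}\sqrt{t_n/t_i}+\sum_{i>n}(t_i/t_n)^{3/2}\le K.$$

*The rate.* Combining this bound with Eqs. (11) and (9) gives
$$\sum_{i\le n}\big|2F_{t_i}(y_n)-1\big|+\sum_{i>n}\big(1-F_{t_i}(y_n)\big)\le K.$$
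Every $F_{t_i}(y_n)$ is at least $\inf_jF_{t_j}(0)$, which is positive by Eq. (10). Taking products, $\kappa\le2^nH(y_n)\le K$. Comparison with Eq. (14) proves Eq. (1) for large $n$. Adjusting the constants covers the remaining $n$. ∎

### 4.4 Guarantee for even sampling

Let $\tau=G_{\rm even}(T')$, which we may assume finite. We will prove that
$$h(t,\tau)\le\tau\,t/T'\qquad\text{for every }t>0. \tag{15}$$
Result 2 then follows by taking expectations in
$$\max\Big(0,\sup_i\hat\mu_i\Big)\le\tau+\sum_i(\hat\mu_i-\tau)^+ .$$
If $t_i$ is chosen from earlier observations, condition on them before applying Eq. (15).

Fix $t$ and a threshold $a$, and put
$$\xi=\sqrt t\mu-a,\qquad p=\mathbb E\,\Phi(\xi),\qquad w=\mathbb E[\mu\,\Phi(\xi)].$$
By Eq. (5), it suffices to show that $w-\tau p\le\tau t/T'$. Define
$$M=\lceil T'/t\rceil,\qquad\theta=\sqrt{\frac{T'}{Mt}},\qquad\lambda=\frac{M+1}2 .$$
Then $1-1/M\le\theta^2\le\theta\le1$.

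*An even policy.* Sample $M$ options for the time $T'/M=\theta^2t$ each. Choose the first one with $z>\theta a$, or the default if there is none. Given its drift, an option passes this test with probability $\Phi(\theta\xi)$. Let $u=\mathbb E\,\Phi(\theta\xi)$.

The function $\Phi(\theta\xi)-\theta\Phi(\xi)$ is nondecreasing in $\xi$, because $\phi(\theta\xi)\ge\phi(\xi)$. Its covariance with $\mu$ is thus nonnegative, which gives $\mathbb E[\mu\,\Phi(\theta\xi)]\ge\theta w$. The policy earns at most $\tau$, so
$$\frac{1-(1-u)^M}u\,\theta w\le\tau .$$
The binomial series gives $(1-u)^{-M}-1\ge Mu(1+\lambda u)$. Therefore
$$\theta w\le\tau\Big(u+\frac u{(1-u)^{-M}-1}\Big)\le\tau\Big(u+\frac1{M(1+\lambda u)}\Big).$$
Since $t/T'=1/(M\theta^2)$, it remains to prove
$$M(u-\theta p)+\frac1{1+\lambda u}\le\frac1\theta. \tag{16}$$

*The cost of rounding.* Let
$$\Gamma(s)=\Phi(s)-s\phi(s)=\int_{-\infty}^sr^2\phi(r)\,dr,$$
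which increases from 0 to 1. Put $\zeta=\theta\xi$. The derivative of $\vartheta\,\Phi(\zeta/\vartheta)$ with respect to $\vartheta$ is $\Gamma(\zeta/\vartheta)$, so
$$u-\theta p=\int_\theta^1\mathbb E\,\Gamma(\zeta/\vartheta)\,d\vartheta .$$

We claim that $\Gamma(\zeta/\vartheta)\le1/M+\lambda\Phi(\zeta)$ for $0<\vartheta\le1$. If $\zeta\ge0$, the right side is at least $1/M+M/4\ge1$. If $\zeta<0$, the inequality $r^2\le\lambda+r^4/(4\lambda)$ gives
$$\Gamma(\zeta/\vartheta)\le\Gamma(\zeta)\le\lambda\Phi(\zeta)+\frac3{8\lambda}\le\lambda\Phi(\zeta)+\frac1M .$$

We also have $\Gamma\le1\le1/M+\theta$. Hence $\mathbb E\,\Gamma(\zeta/\vartheta)\le1/M+\min(\theta,\lambda u)$. Using $M(1-\theta)\le1/(1+\theta)$, we obtain
$$M(u-\theta p)\le1-\theta+\frac{\min(\theta,\lambda u)}{1+\theta}\le1-\theta+\frac{\lambda u}{1+\lambda u}.$$
The left side of Eq. (16) is thus at most $2-\theta\le1/\theta$. ∎

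### 4.5 Priors with rare jackpots

Let $\nu$ have the original prior, and let $g(T)$ be its best even gain. Fix a small $\varepsilon>0$ with $\varepsilon\rho<1$.

*Choice of the time.* By Eq. (9), an even allocation over $M$ options gains at most $KT^{1/2}M^{-1/6}$. It also gains at most $(M\,\mathbb E|\nu|^j)^{1/j}$ for every $j\ge1$. Splitting at $M=T^3$ shows that $g$ grows more slowly than every positive power of $T$. Hence there is a $T'$ with
$$g(\varepsilon\rho T')\ge(1-\varepsilon)\,g(T'),$$
since otherwise iteration would give power growth. Set
$$T=\rho T',\qquad\gamma=g(T'),\qquad\delta=\frac{4\gamma\log V}{T'V^3}.$$
We now let $V\to\infty$ with $T'$ fixed. Then $\delta V^2\to0$, and the mean $\delta V$ of the perturbed prior also tends to zero.

*Even allocations with time $T'$.* Consider $M$ options, and let $J$ be the optimal choice. The gain is at most $A+B$, where $A$ and $B$ are the contributions to $\mathbb E\mu_J$ of sampled ordinary options and of sampled jackpots.

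An agent facing the original prior can simulate the jackpots, follow the same rule, and take the default whenever a simulated jackpot is chosen. That agent earns $A$. Hence
$$A\le\min(\gamma,\ KM^{-1/6}).$$

Let $\alpha$ and $\alpha_0$ be the probabilities of $J=1$ given that option 1 is a jackpot and given that it is ordinary. Then $B=\delta VM\alpha$. By symmetry, $\alpha_0\le1/(M(1-\delta))\le2/M$. By convexity, the relative entropy of the observations under the first condition, with respect to the second, is at most $T'(V^2+\sigma_0^2)/(2M)$.

Apply the inequality $\mathbb E_Qf\le{\rm KL}(Q\|P)+\log\mathbb E_Pe^f$ to $f=s\,\mathbf 1\{J=1\}$, with $s>0$. This yields
$$sM\alpha\le T'(V^2+\sigma_0^2)/2+2e^s .$$
The choice $e^s=V^2/\log V$ gives $B\le\gamma+o(1)$, uniformly in $M$.

If $M\le V$, then $A\le\gamma$ and $B\le\delta V^2\to0$. If $M>V$, then $A\le KV^{-1/6}\to0$. In both cases $A+B\le\gamma+o(1)$, so
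$$G_{\rm even}(T')\le\gamma+o(1).$$

*An allocation with two times.* Spend $\varepsilon T$ on a fixed even allocation that gains at least $(1-2\varepsilon)\gamma$ under the original prior. Its choice rule still earns $(1-2\varepsilon)\gamma-o(1)$ after the perturbation, because it involves a fixed number of options.

Spend the rest on $N=\lfloor(1-\varepsilon)T/t\rfloor$ options, each tested for time $t$ against a threshold $a$ on $z$, where
$$t=\frac{4(1+2\varepsilon)^2\log V}{V^2},\qquad a=2(1+\varepsilon)\sqrt{\log V}.$$
A jackpot passes with probability $\Phi(2\varepsilon\sqrt{\log V})\to1$. An ordinary option passes with probability at most
$$\mathbb P(\sqrt t\,\nu>1)+\Phi(1-a)\le t^2\,\mathbb E\nu^4+V^{-2(1+\varepsilon)^2+o(1)}=o(1/N).$$
Since $N\delta\to0$, the probability that any option passes tends to zero. Moreover $\mathbb E[\nu\,\Phi(\sqrt t\nu-a)]\ge0$, so ordinary options that pass contribute a nonnegative amount.

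Choose the first option that passes, and use the fixed allocation if none does. The gain is at least
$$(1-o(1))\,N\delta V+(1-2\varepsilon)\gamma-o(1)\ \longrightarrow\ \gamma\Big(\frac{\rho(1-\varepsilon)}{(1+2\varepsilon)^2}+1-2\varepsilon\Big).$$
Taking $\varepsilon$ small and then $V$ large proves Result 3. ∎

### 4.6 Error exponents for good-or-bad options

Put $c_i=\Delta^2t_i/\sigma^2$, so that $\sum_ic_i\le D$. The log-likelihood ratio $\ell_i$ of option $i$ is normal with variance $c_i$. Its mean is $c_i/2$ if the option is good and $-c_i/2$ if it is bad.

Let $\ell=\max(0,\sup_i\ell_i)$. The posterior probability of a bad choice is $q/(q+(1-q)e^\ell)$. The error probability $P_{\rm err}$ is therefore within constant factors of
$$\mathbb Ee^{-\ell}=\int_0^\infty e^{-y}\,\mathbb P(\ell\le y)\,dy .$$
We show that its exponent is given by
$$\mathcal E=\min_{j\ge0}\ \big(jL+c_{j+1}/2\big).$$

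*The largest value of $\mathcal E$.* By definition, $c_{j+1}\ge2(\mathcal E-jL)^+$. The staircase $s\mapsto c_{\lfloor s\rfloor+1}$, whose area is at most $D$, thus lies above the triangle $s\mapsto2(\mathcal E-sL)^+$. This triangle has base $\mathcal E/L$ and area $\mathcal E^2/L$.

A staircase with at most $k$ positive heights divides the base into at most $k$ intervals. Over an interval of length $b$, its area exceeds that of the triangle by at least $Lb^2$. By Cauchy–Schwarz,
$$D\ge(1+1/k)\,\mathcal E^2/L. \tag{17}$$

Conversely, take $k$ blocks of $m$ options, with heights $2Lmk,\ 2Lm(k-1),\dots,2Lm$. This allocation has area $Lm^2k(k+1)$ and $\mathcal E=Lmk$. Taking the largest affordable $m$ attains Eq. (17) asymptotically. For the unrestricted case, take $m=1$ and the largest affordable number of blocks. In particular, $\mathcal E\le\sqrt{LD}$ always.

*Lower bound on the error.* Let $d=D^{2/5}$, let $j$ attain the minimum in $\mathcal E$, and put $y=c_{j+1}/2+d$. A bad option has $\mathbb Ee^{\ell_i}=1$, so Markov's inequality gives $\mathbb P(\ell_i\le y)\ge q(1-e^{-d})$. We use this for $i\le j$, noting that $j\le\sqrt{D/L}$. For the other options, the fourth-moment bound gives
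$$\sum_{i>j}\mathbb P(\ell_i>y)\le\sum_{i>j}\frac{3c_i^2}{d^4}\le\frac{6\mathcal ED}{d^4}\to0 .$$
Hence, for large $D$, $\mathbb P(\ell\le y)\ge q^j/2$ and
$$\mathbb Ee^{-\ell}\ge\tfrac12e^{-\mathcal E-d}.$$

*Upper bound on the error.* For $0\le y\le\mathcal E$, let $j$ now be the number of options with $c_i/2>y+d$. Then $j\le D$ and $jL\ge\mathcal E-y-d$. The function $(c/2-y)/\sqrt c$ increases with $c$. So each of these options, if good, has $\ell_i\le y$ with probability at most
$$\Phi\Big(-\frac d{\sqrt{2(y+d)}}\Big)\le e^{-\kappa D^{3/10}} .$$
For large $D$ it follows that
$$\mathbb P(\ell\le y)\le\big(q+e^{-\kappa D^{3/10}}\big)^j\le2q^j\le2e^{y+d-\mathcal E}.$$
Integrating gives $\mathbb Ee^{-\ell}\le(2\mathcal E+1)\,e^{d-\mathcal E}$.

Together, the two bounds show that
$$-\log P_{\rm err}=\mathcal E+O(D^{2/5}),$$
uniformly over allocations. With Eq. (17) and the block construction, this proves Eq. (3).

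Finally, suppose that $\mathcal E\sim\sqrt{LD}$. The lower bounds $c_i\ge2(\mathcal E-(i-1)L)^+$ then sum to $(1-o(1))D$, so the $c_i$ exceed them by $o(D)$ in total. These lower bounds in turn differ from $2L(\sqrt{D/L}-i)^+$ by $o(D)$ in total. This proves Eq. (4). ∎
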